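# An exponential lower bound on convex reformulations that speed up feasibility based bounds tightening

Claude

*Autonomous unpublished manuscript*

**Abstract**

FBBT (Feasibility-Based Bounds Tightening) can converge very slowly on linear constraints. Belotti, Cafieri, Lee and Liberti showed that its limit can be found by solving a linear program at the Branch-and-Bound node in question. The usual slow examples disappear when one redundant constraint is added, so one may hope to replace these linear programs by a single reformulation at the root. We prove that, in the worst case, such a reformulation must be exponentially large.

For each $n\ge100$ we construct, with random coefficients of polynomial length, a system of $8n^3$ linear equations and a family of nodes at which the FBBT limit is a single point. Take any linear reformulation with at most $2^{n/4}$ variables and nonzeros in total, fixed before the node is known. At almost all of these nodes, $2^n$ rounds of FBBT leave 90% of the range of each of $2n$ designated variables. A similar bound holds for convex reformulations, even with unlimited branching, if each tightening step reads a bounded number of ranges. Convexity cannot be dropped.

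**Keywords:** global optimization, range reduction, bounds propagation, extended formulation.

## 1 Introduction

An sBB (spatial Branch-and-Bound) algorithm keeps a range for every variable at every node. FBBT shrinks these ranges by examining the constraints one at a time, in repeated rounds. Belotti, Cafieri, Lee and Liberti [1] observe that, even for linear constraints, FBBT may need infinitely many rounds, and that a stopping tolerance does not make it polynomial. Their main theorem bypasses the iteration: for linear constraints on continuous variables, a nonempty FBBT limit is the solution of an LP (Linear Program). The price is one LP at each node where the limit is wanted.

We ask whether this price can be avoided. The speed of FBBT depends on how the constraints are written, and branching changes only the ranges. One could therefore add auxiliary variables and redundant constraints once, at the root, and use plain FBBT from then on. Does every linear system have a reformulation of polynomial size on which polynomially many rounds come close to the original FBBT limit at every node?

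The answer is no. On our system the FBBT limit is exact at all the nodes considered. Yet a linear reformulation that makes appreciable progress at these nodes needs exponential size or exponentially many rounds. The reformulation may have arbitrary real coefficients and may take any time to find, and the order of propagation may depend on the node.

### 1.1 Literature review

#### 1.1.1 Slow convergence

Slow and nonterminating interval propagation goes back at least to Davis [7]. For integer variables, deciding whether linear propagation has a nonempty fixed point is NP-complete [5]. For continuous variables it is an LP (see [2] and Observation 2 in [5]), so NP-hardness offers no obstacle to acceleration. Sofranac, Gleixner and Pokutta [16] measure how often a tolerance stops propagation prematurely, and find it rare in practice.

#### 1.1.2 Remedies

Known remedies include extrapolating the sequence of bounds [11] and shaving, which refutes a slice of a range by propagation [12]. For difference constraints, path consistency [8] amounts to a reformulation of cubic size that deals with all cycles at once (Example 2.2). The lower bound in Sect. 2.6 of [1] concerns one formulation and is removed by one extra row (Example 2.1).

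#### 1.1.3 Lower bounds for reformulations

The closest earlier result is due to Bessiere, Katsirelos, Narodytska and Walsh [4]. Using monotone circuits, they show that domain propagation for AllDifferent has no polynomial-size decomposition into clauses. Monotone real circuits [13] are the analogous tool for continuous ranges. Such arguments compare propagation with a stronger form of inference, whereas we compare it with its own limit. They also make no use of convexity, without which our theorem is false (Example 5.2). We know of no earlier result separating the FBBT limit from FBBT iterations on all small linear reformulations.

Our proof borrows three ideas. Points that violate exactly one constraint are standard in lower bounds for resolution [10, 3]. The count in Lemma 4.1 is the sunflower argument of Erdős and Rado [9], brought to circuit complexity by Razborov [14]. Lemma 2.4 is a version of the sign abstraction that Varonka and Watanabe [17] use for value iteration.

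### 1.2 Motivation and approach

Our system contains exponentially many cycles, and branching selects one of them. Going around the selected cycle multiplies the upper bounds by $1-\delta$, for a tiny $\delta$. To shortcut the cycle, a reformulation needs variables that summarize long stretches of it. We show that any one variable does so for only an exponentially small fraction of the cycles. At every other node there is a line segment, close to feasible on any few coordinates, from which each tightening step removes very little.

### 1.3 Contents

Sect. 2 defines the reformulations and tightening steps that we allow. Sect. 3 constructs the system, and Sect. 4 proves the lower bound. Sect. 5 examines its sharpness, and Sect. 6 concludes.

## 2 FBBT on a reformulation

### 2.1 The FBBT algorithm

A *box* $Z$ is a product of closed, possibly unbounded intervals $Z_j$, called *ranges*. Consider a row $b^L\le\sum_jc_jz_j\le b^U$. For each $j$ with $c_j\ne0$, FBBT performs the update

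$$Z_j\leftarrow Z_j\cap\frac1{c_j}\Big([b^L,b^U]-\sum_{k\ne j}c_kZ_k\Big).\tag{1}$$

A *round* processes every row once, in any order. The *limit* is the intersection of the successive boxes.

### 2.2 Reformulations

Let $P\subseteq\mathbb R^M$ be a polytope. A *convex reformulation* of $P$ with $N$ variables consists of a convex set $Q\subseteq\mathbb R^N$, whose projection on the first $M$ coordinates contains $P$, and a box $Z^0\supseteq Q$. Thus relaxations are allowed, and $Z^0$ may be the tightest box around $Q$.

The reformulation is *linear* if $Q$ is described by $Z^0$ and finitely many linear rows. Its *size* is then $N$ plus the number of nonzero coefficients.

A *node* is a set of additional bounds on the original variables. Imposing them on $Z^0$ gives the *starting box* of the node. The same reformulation must serve all nodes.

**2.1 Example (One cycle)**
In Example 2.4 of [1] the equations are $ax_1=x_2$ and $x_1=ax_2$, with $a>1$ and $x\in[0,1]^2$. FBBT never reaches the limit $\{0\}$, and it is slow when $a$ is near 1. With the redundant row $(a^2-1)x_1=0$ placed first, one round suffices. □

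**2.2 Example (Many cycles with unit gains)**
Consider equations $y_e=v_j-v_i$, one for each arc $e=(i,j)$ of a digraph on $m$ vertices. Add variables $d_{ij}=v_j-v_i$, the rows $d_{ij}=y_e$, and the rows $d_{ij}=d_{ik}+d_{kj}$ in Floyd–Warshall order. One round then derives every bound on $d_{ij}$ obtainable by summing along a simple path. So $O(m^3)$ extra rows can do the work of exponentially many. □

### 2.3 Local steps and branching

We prove the lower bound for operations more general than (1). A *$w$-local step* on a box $Z$ selects a set $J$ of at most $w$ variables and replaces their ranges by closed, possibly empty subintervals $Z'_j$. The only requirement is that

$$z\in Q\ \text{ and }\ z_j\in Z_j\ \ \forall j\in J\quad\Longrightarrow\quad z_j\in Z'_j\ \ \forall j\in J.\tag{2}$$

A step may therefore use complete knowledge of $Q$, but it reads only $w$ of the current ranges.

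A *run* maintains a list of boxes, initially just the starting box. It performs finitely many operations of three kinds:

1. a $w$-local step on one box;
2. a split of one box into the parts $z_j\le\gam$ and $z_j\ge\gamma$, for any variable $z_j$ and any real $\gamma$;
3. the replacement of several boxes by a box containing them.

The *cost* of a run is its number of local steps. The other two operations are free, and they allow branching, probing and shaving. A value of a variable *survives* if it occurs in some nonempty box of the final list.

**2.3 Lemma**
*For every linear reformulation of size $S$ there is a convex reformulation with at most $S$ variables having the following property. At any node, for any $k$ rounds of FBBT on the former, some sequence of at most $2kS$ 3-local steps on the latter produces ranges at least as tight.*

*Proof.* For each row $b^L\le\sum_{j=1}^rc_jz_j\le b^U$, add the partial sums $t_j=t_{j-1}+c_jz_j$ as variables, where $t_0=0$. Give $t_r$ the range $[b^L,b^U]$ and the others the range $\mathbb R$.

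To simulate the row, apply (1) to these $r$ equations in increasing and then in decreasing order. These are $2r$ steps, each 3-local. The first pass confines $t_{j-1}$ to $\sum_{l<j}c_lZ_l$. The second confines $t_j$ to $[b^L,b^U]-\sum_{l>j}c_lZ_l$, and hence $z_j$ to the right-hand side of (1). Since (1) is monotone under inclusion, the claim follows by induction. □

### 2.4 Finite termination

**2.4 Lemma**
*If FBBT on a linear system with $N$ variables reaches a nonempty limit after finitely many rounds, then it does so within $2N$ rounds.*

*Proof.* Collect the upper bounds and the negated lower bounds in a vector $u\in(\mathbb R\cup\{\infty\})^{2N}$, with limit $u^*$. Each update has the form $u_j\leftarrow\min(u_j,\,b+\sum_lc_lu_l)$ with all $c_l>0$. Call $u_j$ *settled* if it equals $u_j^*$.

We have $u\ge u^*$ and $b+\sum_lc_lu^*_l\ge u_j^*$. So an update settles an unsettled bound if and only if the last inequality is an equation and all the $u_l$ involved are settled. If a round settles no new bound, then no later round does. There are only $2N$ bounds. □

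## 3 A system with many slow cycles

### 3.1 Equations and nodes

Fix integers $n\ge100$, $q\ge4n^2$ and $T\ge1$, and a number $\ell\in\{0,\frac12\}$. Put

$$m=2n,\quad R=q^{2mn},\quad D=400m^2R,\quad C=m!\,2^mD^{mn},\quad \eta=\frac1{1200T},\quad\delta=\frac{\eta}{2mC}.$$

We call $1,\dots,n$ *positions*, $1,\dots,q$ *letters*, and $1,\dots,m$ *links*. Links $j$ and $n+j$ both have position $j$. For each position $j$ and letter $\sigma$, let

$$a_{j\sigma}=1+b_{j\sigma}/D,$$

where $b_{j\sigma}\in\{1,\dots,R\}$ is chosen in Sect. 3.3. Define the *gains*

$$g_{j\sigma}=a_{j\sigma}\quad(j\le n),\qquad g_{n+j,\sigma}=\frac1{a_{j\sigma}}\quad(j<n),\qquad g_{m\sigma}=\frac{1-\delta}{a_{n\sigma}}.$$

With $v_{m+1}$ standing for $v_1$, the system is

$$\left.\begin{array}{rl}\forall i\le m,\ \sigma\le q& y_{i\sigma}=v_{i+1}-g_{i\sigma}v_i\\ & v\in[\ell,1]^m,\quad y\in[-2,2]^{mq}.\end{array}\right\}\tag{3}$$

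It has $mq$ equations and $M=m(q+1)$ variables, and each coefficient has $O(n^4\log q+\log T)$ bits. Let $P$ be its feasible set. Every $v\in[\ell,1]^m$ extends to exactly one point of $P$.

A *word* is a sequence $s=(s_1,\dots,s_n)$ of letters. We set $s_{n+j}=s_j$. The *node $s$* consists of the bounds

$$\forall i\le m\qquad y_{i,s_i}\le0.\tag{4}$$

**3.1 Proposition**
*At every node $s$, the limit of FBBT on (3) is the single point $0$ if $\ell=0$, and is empty if $\ell=\frac12$.*

*Proof.* Let $u_i$ be the upper bound of $v_i$. By (4), processing row $(i,s_i)$ enforces $u_{i+1}\le g_{i,s_i}u_i$. These $m$ gains have product $1-\delta$, so any $m$ consecutive rounds multiply each $u_i$ by at most $1-\delta$. If $\ell=\frac12$, the box eventually becomes empty. If $\ell=0$, the origin is feasible, and the ranges of $v$, and hence of $y$, shrink to $\{0\}$. □

A single fixed-point LP therefore resolves each node in polynomial time: by Thm. 4.1 of [1] when $\ell=0$, and by Observation 2 of [5] when $\ell=\frac12$.

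### 3.2 Points that violate one link

For a word $s$, define $h^s\in\mathbb R^m$ by

$$h^s_k=\prod_{j<k}a_{j,s_j},\qquad h^s_{n+k}=\prod_{j=k}^na_{j,s_j}\qquad(1\le k\le n).$$

For a link $i$, define $p^{s,i}\in\mathbb R^m$ by

$$p^{s,i}_k=\begin{cases}(1-\delta)h^s_k& k\le i\\ h^s_k& k>i.\end{cases}$$

We have $h^s_{k+1}=g_{k,s_k}h^s_k$ for $k<m$, and $g_{m,s_m}h^s_m=(1-\delta)h^s_1$. Hence

$$y_{k,s_k}=0\ \text{ at }\ v=p^{s,i},\quad\text{for every link }k\ne i.\tag{5}$$

Since $1\le a_{j\sigma}\le1+1/(400m^2)$, we also have

$$|p^{s,i}_k-1|\le\frac1{400m}.\tag{6}$$

Let $I=[\ell+0.01,\ 0.99]$. Let $\Delta\subseteq[\ell,1]^m$ be the $m$-dimensional simplex with vertices $\ell\mathbf1$ and $\mathbf1-(1-\ell)e_k$ for $k\le m$, where $e_k$ is the $k$-th unit vector.

**3.2 Lemma**
*For all words $s$, links $i$ and $\theta\in I$, we have $\theta p^{s,i}\in\Delta$.*

*Proof.* Put $x=(\theta p^{s,i}-\ell\mathbf1)/(1-\ell)$ and $\tau=(\theta-\ell)/(1-\ell)$. Then $\tau\in[0.01,0.99]$, and (6) gives $|x_k-\tau|\le1/(200m)$.

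Let $\Lambda=\sum_kx_k/(m-1)$ and $\lambda_k=\Lambda-x_k$. Then $\sum_k\lambda_k=\Lambda$ and $x=\sum_k\lambda_k(\mathbf1-e_k)$. Moreover,

$$(m-1)\lambda_k\ge\tau-\frac{2m-1}{200m}\ge0,\qquad \Lambda\le\frac{0.99m+0.005}{m-1}\le1.$$

So $x$ is a convex combination of $0$ and the points $\mathbf1-e_k$, which is equivalent to the claim. □

### 3.3 Choice of the coefficients

Let $\Pi=\{j_1<\dots<j_r\}$ be a nonempty set of positions. Define

$$A_t=\{1,\dots,t\}\quad(0\le t\le r),\qquad A_t=\{t-r+1,\dots,r\}\quad(r<t<2r).$$

These $2r$ sets are distinct. For a word $s$, put

$$\mu_t(s)=\prod_{l\in A_t}a_{j_l,s_{j_l}}\in[1,2].$$

Call two words *disjoint on $\Pi$* if they differ at every position in $\Pi$.

**3.3 Lemma**
*Draw the $b_{j\sigma}$ independently and uniformly. With probability at least $1-2^{-n}$, the following holds for every $\Pi$ and all words $s^1,\dots,s^{2r}$ that are pairwise disjoint on $\Pi$:*

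$$\forall F\in\mathbb R^{2r}\qquad\max_t|F_t|\le C\max_k\Big|\sum_{t=0}^{2r-1}F_t\,\mu_t(s^k)\Big|.\tag{7}$$

*Proof.* Consider the square matrix $H=(\mu_t(s^k))_{k,t}$, treating the $a_{j\sigma}$ as indeterminates. Different rows involve disjoint sets of indeterminates, and the entries of each row are distinct monomials. Different permutations therefore contribute different monomials to $\det H$. So $\det H$ is a nonzero polynomial, of degree at most $mn$.

By the Schwartz–Zippel lemma it vanishes with probability at most $mn/R$. There are at most $2^nq^{mn}$ such matrices. The probability that one of them is singular is thus at most $2^nmn\,q^{-mn}\le2^{-n}$.

The entries of $H$ are multiples of $D^{-n}$ lying in $[1,2]$. If $H$ is nonsingular, then $|\det H|\ge D^{-mn}$, and each cofactor is at most $(m-1)!\,2^{m}$ in absolute value. Hence $\|H^{-1}\|_\infty\le C$, which is (7). □

From now on the coefficients are fixed so that (7) holds. They do not depend on the reformulation.

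## 4 The lower bound

### 4.1 Linear forms at the points $p^{s,i}$

For a fixed word, the points $p^{s,i}$ are very close together. The values of a linear form at them may still differ greatly in *relative* terms, if the form nearly vanishes there. The form $y_{k,s_k}$ is an example, by (5). We show that, for a fixed form and almost every word, this happens only at a few links.

**4.1 Lemma**
*Let $f$ be a linear form on $\mathbb R^m$, and let $1\le k\le n$ be an integer. For all words $s$ except a fraction at most $(2n^2/q)^k$, there are a set $K$ of fewer than $k$ positions and a real number $\varphi$ such that*

$$|f(p^{s,i})-\varphi|\le\eta|\varphi|\quad\text{for every link $i$ whose position is not in $K$.}\tag{8}$$

*Proof.* A *pattern* is a set $K$ of positions with a letter assigned to each. Fix a pattern with $|K|<n$, and let $\Pi=\{j_1<\dots<j_r\}$ be the complement of $K$. Let $i_1<\dots<i_{2r}$ be the links with positions in $\Pi$, namely $j_1,\dots,j_r,n+j_1,\dots,n+j_r$.

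Let $s$ match the pattern. If $i_t<l\le i_{t+1}$, then the factors of $h^s_l$ that come from $\Pi$ have product $\mu_t(s)$. If $l\le i_1$ or $l>i_{2r}$, there are no such factors. Write $f(v)=\sum_lf_lv_l$. It follows that the numbers

$$F_0=(1-\delta)\sum_{l\le i_1}f_lh^s_l+\sum_{l>i_{2r}}f_lh^s_l,\qquad F_t=\frac1{\mu_t(s)}\sum_{i_t<l\le i_{t+1}}f_lh^s_l\quad(1\le t<2r)$$

depend only on $f$ and the pattern. By the definition of $p^{s,i}$,

$$f(p^{s,i_1})=\sum_{t=0}^{2r-1}F_t\mu_t(s),\qquad f(p^{s,i_{t+1}})-f(p^{s,i_t})=-\delta F_t\mu_t(s)\quad(1\le t<2r).\tag{9}$$

Call $s$ *regular* for the pattern if $\max_t|F_t|\le C|f(p^{s,i_1})|$. In that case (8) holds with $\varphi=f(p^{s,i_1})$. Indeed, there are fewer than $m$ differences in (9), each at most $2\delta C|\varphi|$ in absolute value, and $2m\delta C=\eta$.

By (7) and (9), any $2r$ words that match the pattern and are pairwise disjoint on $\Pi$ include a regular one. Take a maximal family of irregular matching words that are pairwise disjoint on $\Pi$. It has fewer than $2r$ members, and every irregular matching word agrees with some member at some position of $\Pi$. So there are at most $2r^2\le2n^2$ extensions of the pattern by one position such that every irregular matching word matches one of them.

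Start from the empty pattern and extend in this way $k$ times. Either a word is regular for some pattern with fewer than $k$ positions, or it matches one of at most $(2n^2)^k$ patterns with $k$ positions. Each of the latter is matched by a fraction $q^{-k}$ of the words. □

### 4.2 A segment that resists tightening

**4.2 Theorem**
*Take any convex reformulation of (3) with $N$ variables, and any integer $w\ge1$. For all nodes $s$ except a fraction at most*

$$N\,(2n^2/q)^{n/w},$$

*the following holds. After any run with $w$-local steps and cost at most $T$, the surviving values of each of $v_1,\dots,v_m$ cover at least 90% of the interval $[\ell,1]$.*

*Proof.* For each vertex of $\Delta$, choose a point of $Q$ that projects to the corresponding point of $P$. Let $\psi:\mathbb R^m\to\mathbb R^N$ be the affine map taking these values at the vertices. Since $Q$ is convex, $\psi(\Delta)\subseteq Q$. The original coordinates of $\psi(v)$ are $v$ and the values $y$ given by the equations in (3).

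For each variable $\alpha\le N$, write $\psi_\alpha(v)=c_\alpha+f_\alpha(v)$ with $f_\alpha$ linear. Apply Lemma 4.1 to each $f_\alpha$, with $k=\lceil n/w\rceil$. This excludes at most the stated fraction of nodes. Fix any other node $s$, and let $K_\alpha$ and $\varphi_\alpha$ be as in (8). Define the segment $\zeta:I\to\mathbb R^N$ by

$$\zeta_\alpha(\theta)=c_\alpha+\theta\varphi_\alpha.$$

Suppose that the position of link $i$ is not in $K_\alpha$. Then $f_\alpha(p^{s,i})=\kappa_{\alpha i}\varphi_\alpha$ for some $\kappa_{\alpha i}\in[1-\eta,1+\eta]$, and so

$$\psi_\alpha(\theta p^{s,i})=c_\alpha+\kappa_{\alpha i}\theta\varphi_\alpha.\tag{10}$$

We shall use the fact that a ratio of two numbers in $[1-\eta,1+\eta]$ is within $3\eta$ of 1. For a box $Z$, let $I(Z)=\{\theta\in I\mid\zeta(\theta)\in Z\}$. This is a closed interval, possibly empty.

*The starting box.* Let $\theta\in I$ be at distance at least $3\eta$ from both ends of $I$. Given $\alpha$, choose a link $i$ with position outside $K_\alpha$. Then $\theta/\kappa_{\alpha i}\in I$. By (10) and Lemma 3.2, $\zeta_\alpha(\theta)$ is the $\alpha$-th coordinate of a point of $Q$. Hence $\zeta(\theta)\in Z^0$.

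Now let $\alpha$ be one of the variables $y_{l,s_l}$ in (4), so that $c_\alpha=0$. Each position has two links, so some link $i\ne l$ has its position outside $K_\alpha$. By (5) and (8), $\varphi_\alpha=0$. Thus $\zeta(\theta)$ satisfies (4). For the starting box, the interval $I(Z)$ therefore has length at least $|I|-6\eta$.

*One local step.* Suppose that $I(Z)=[\theta^-,\theta^+]$, and that a step on the variable set $J$ turns $Z$ into $Z'$. We claim that

$$I(Z')\supseteq[\theta^-+3\eta,\ \theta^+-3\eta].\tag{11}$$

The sets $K_\beta$ with $\beta\in J$ contain at most $w(k-1)<n$ positions in total. Choose a link $i$ whose position is in none of them. Let $\theta$ belong to the right-hand side of (11), let $\alpha\in J$, and consider

$$z=\psi\Big(\frac{\theta}{\kappa_{\alpha i}}\,p^{s,i}\Big).$$

Since $\theta/\kappa_{\alpha i}\in[\theta^-,\theta^+]\subseteq I$, Lemma 3.2 gives $z\in Q$. For each $\beta\in J$, (10) gives

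$$z_\beta=\zeta_\beta\Big(\frac{\kappa_{\beta i}}{\kappa_{\alpha i}}\,\theta\Big)\in Z_\beta,$$

because the argument lies in $[\theta^-,\theta^+]$. By (2), the value $z_\alpha=\zeta_\alpha(\theta)$ remains in $Z'_\alpha$. This holds for every $\alpha\in J$, and the other ranges are unchanged. This proves (11).

*The whole run.* Let $\Theta$ be the union of the intervals $I(Z)$ over the current list of boxes. Splitting and merging do not shrink $\Theta$. By (11), a local step reduces its measure by at most $6\eta$. At the end of the run its measure is therefore at least

$$|I|-6\eta(T+1)\ge0.97-\ell.$$

If $\alpha$ is one of the variables $v_l$, then $c_\alpha=0$, and (6) and (8) give $\varphi_\alpha\in[0.99,1.01]$. All values in $\varphi_\alpha\Theta$ survive and lie in $[\ell,1]$. They have measure at least $0.99(0.97-\ell)\ge0.9(1-\ell)$. □

For $\ell=\frac12$ every node is infeasible, and the FBBT limit on (3) shows this without any branching. Outside the exceptional nodes, no run of cost at most $T$ can show it.

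### 4.3 Consequences for FBBT

**4.3 Corollary**
*Take $q=4n^2$, $T=4^n$ and $\ell=0$, so that (3) has $8n^3$ equations and its FBBT limit is a single point at every node $s$. For every linear reformulation of size at most $2^{n/4}$, all nodes except a fraction at most $2^{-n/12}$ have the following properties.*

1. *After $2^n$ rounds of FBBT, in any order, the range of each $v_i$ still covers at least 90% of $[0,1]$.*
2. *Either FBBT does not reach its limit in finitely many rounds, or the limit range of each $v_i$ covers at least 90% of $[0,1]$.*

*Proof.* By Lemma 2.3, $2^n$ rounds are no stronger than $2\cdot2^n\cdot2^{n/4}\le T$ steps, each 3-local, on a convex reformulation with at most $2^{n/4}$ variables. Thm. 4.2 gives the first claim, with an exceptional fraction of at most $2^{n/4}\,2^{-n/3}$.

The limit is nonempty, because the origin lifts to a point of $Q$ satisfying (4). If the limit is reached in finitely many rounds, then by Lemma 2.4 it is reached within $2\cdot2^{n/4}\le2^n$ rounds. The second claim now follows from the first. □

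In particular, suppose that the reformulation retains the rows and bounds of (3). Then at almost all nodes FBBT is nonconvergent in the sense of [1]. At those nodes, any stopping rule either waits more than $2^n$ rounds or returns almost the original ranges of the $v_i$.

## 5 Sharpness

### 5.1 Size and locality

Every homogeneous system of equations has a brute-force reformulation on which FBBT is immediate. The following is a direct consequence of Rockafellar's theorem on elementary vectors.

**5.1 Proposition**
*Let $L\subseteq\mathbb R^M$ be a subspace of dimension $m$. There are at most $M^{m+1}$ equations, valid on $L$ and with at most $m+1$ nonzeros each, on which one round of FBBT turns any bounded box $X$ into the smallest box containing $L\cap X$.*

*Proof.* Take one equation $c^\top x=0$ for each nonzero $c\in L^\perp$ of minimal support, up to scaling. Any $m+1$ coordinates are linearly dependent on $L$, which gives both counts.

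By Thm. 22.6 of [15], if a nonempty box misses $L$, then one of these equations has no solution in that box. Suppose that $\gamma\in X_j$ is not attained by $x_j$ on $L\cap X$, and apply this theorem with $X_j$ replaced by $\{\gamma\}$. Processing the resulting equation either removes $\gamma$ or empties the box. □

For (3) this reformulation has size $M^{O(m)}$. Now take $q=2n^3$ and $T=2^{n^2}$, so that $M=O(n^4)$. Consider a linear reformulation on which $2^n$ rounds remove more than 10% of $[\ell,1]$ from the range of some $v_i$, at half of the nodes. By Lemma 2.3 and Thm. 4.2, its size is at least

$$\tfrac12\,n^{n/3}=M^{\Omega(m)}.$$

On this family, brute force is therefore optimal up to the constant in the exponent.

Locality is sharp in a similar sense. With the same parameters and $N\le n^c$, the exceptional fraction in Thm. 4.2 is at most $1/n$ for all $w\le n/(c+1)$. On the other hand, a single $(m+1)$-local step on (3), reading $v_i$ and the variables in (4), gives the exact range of $v_i$.

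### 5.2 Convexity

**5.2 Example (A bilinear reformulation)**
Let $\ell=\frac12$. Add variables $\rho_i,\pi_i\in[\frac12,2]$ and the constraints

$$y_{i\sigma}=v_i(\rho_i-g_{i\sigma}),\qquad\pi_i=\pi_{i-1}\rho_i,\qquad\pi_0=\pi_m=1.$$

Every point of $P$ extends to a solution, with $\rho_i=v_{i+1}/v_i$ and $\pi_i=v_{i+1}/v_1$. At node $s$, the bounds $y_{i,s_i}\le0$ and $v_i\ge\frac12$ give $\rho_i\le g_{i,s_i}$. Propagating through the products then gives $\pi_m\le1-\delta$, a contradiction. So $2m$ steps, each reading at most three ranges, refute every node. □

Thus a *linear* system can have a small nonconvex reformulation on which propagation is exponentially faster than on every small convex one.

## 6 Conclusion

The fixed-point LP of [1] cannot in general be replaced by a polynomial-size linear reformulation at the root followed by polynomially many rounds of FBBT. Convex constraints on boundedly many variables, shaving and branching do not change this. The result is unconditional, and it holds at nodes where the FBBT limit is exact.

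It is a worst-case statement about nearly singular cycles. It does not apply to methods that derive new long rows after seeing the node, such as Gaussian elimination or the LP itself. Our coefficients are random, and in terms of the number $M$ of original variables the size bound is $2^{\Omega(M^{1/3})}$. We leave open an explicit choice of coefficients and a bound of $2^{\Omega(M)}$.
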